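# Inference for nonlinear dynamics with hidden nodes: the exact mean field limit for independent Gaussian couplings in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of continuous variables with known couplings is observed on a random fraction of its nodes, and the other trajectories are to be inferred. The Extended Plefka Expansion describes each hidden node by a Gaussian effective process, which for linear dynamics becomes exact in large networks. We ask whether this remains true for nonlinear dynamics and, if not, what the exact effective process is. We treat time-discretized Langevin dynamics over a finite window, with independent (fully asymmetric) Gaussian couplings of any strength acting through a Lipschitz function $\phi$. We prove a variational formula for the limiting log-likelihood of the observations. For all but countably many values of the observed fraction we also determine the limiting posterior of a hidden trajectory, and hence the optimal inference error. At these values the limiting posterior is Gaussian if and only if $\phi$ is affine.

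## 1. Introduction

In biochemical and neural networks one can usually record only some of the nodes, and would like to reconstruct the time courses of the others. For linear stochastic dynamics the Kalman smoother solves this problem. For nonlinear dynamics the posterior is a non-Gaussian distribution over many coupled trajectories, and one resorts to approximations.

Bravi and Sollich [1] developed such an approximation from the Extended Plefka Expansion [2]. It fixes the first and second moments of each trajectory and produces a Gaussian single-node posterior. For linear dynamics with random Gaussian couplings, its large network limit agrees with random matrix and functional calculations [3, 4]. The appendix of [1] extends the method to nonlinear drifts, where no exact baseline was available.

There is reason to hope that this extension is exact too. Without observations, a node in a large asymmetric network receives a Gaussian input, so its trajectory is Gaussian however nonlinear the interactions are [5, 6]. Does this survive conditioning on the observed nodes? We show that it does not, and we find the process that replaces it. Our setting is the time-discretized dynamics from which the path integral of [1] is built, with a finite window, independent Gaussian couplings and a Lipschitz nonlinearity. The likelihood is obtained for every observed fraction in $(0,1)$, and the posterior for all but countably many.

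The closest work on nonlinear dynamics concerns hidden kinetic Ising spins, treated by mean field equations [7] and by the non-rigorous replica method [8]. For static problems, replica formulas have been proved for generalized linear models [9] and for feedforward networks with an independent matrix in each layer [10, 11]. These theorems do not cover a recurrent network. Here one matrix acts at every time step, and each node is both an input and an output of it. The order parameters are therefore two-time matrices, and the single-node free energy does not split into an input and an output term. To our knowledge the limit has not been established before for a nonlinear recurrent network.

Our lower bound on the likelihood uses adaptive interpolation [9, 12]. Order preservation was brought into that method by Reeves [13]; we exploit it through Chebyshev's association inequality. Our upper bound uses the cavity scheme of Aizenman, Sims and Starr [14, 15] to reach a critical point of the mean field potential, in the spirit of [16]. The two bounds meet because the potential is convex in one of its two arguments. No joint convexity is needed.

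Section 2 defines the model and the effective single-node problem. Section 3 compares the two in the large network limit. Section 4 deduces the results for the likelihood and the posterior and relates them to the Plefka approximation. Some estimates on the dynamics are proved in Appendix A.

## 2. Nonlinear dynamics with hidden nodes

We take $N$ nodes evolving for $t=0,\dots,T-1$ according to

$$x_i(t+1)=x_i(t)+\Delta\Big[-\lambda x_i(t)+\sum_{k\ne i}J_{ik}\,\phi(x_k(t))\Big]+\sigma\sqrt\Delta\,\xi_i(t).\tag{2.1}$$

The following assumptions hold throughout.

- The $J_{ik}$, $i\neq k$, are independent $\mathcal N(0,j^2/N)$ variables. This is the case $\eta=0$ of [1].
- The $x_i(0)$ and $\xi_i(t)$ are standard normal, independent of each other and of $J$.
- The function $\phi$ is Lipschitz and not constant.
- Each node is observed with probability $\rho\in(0,1)$, independently of everything else.
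- The parameters $T\ge1$, $\lambda\in\mathbb R$ and $\Delta,\sigma,j>0$ stay fixed as $N\to\infty$.

The data consist of $J$, the labels "observed" or "hidden", and the observed trajectories $\boldsymbol x^{\rm s}$. We study two objects. The first is the likelihood $Z_N=P_J(\boldsymbol x^{\rm s})/P_{J=0}(\boldsymbol x^{\rm s})$, normalized by its value without interactions. The second is the posterior law $\pi_N$ of the trajectory of node 1, given that this node is hidden.

For a single trajectory $x$, define $w,y\in\mathbb R^T$ by

$$w_t=\frac{x(t+1)-(1-\lambda\Delta)x(t)}{\sigma\sqrt\Delta},\qquad y_t=\frac{j\sqrt\Delta}{\sigma}\,\phi(x(t)).\tag{2.2}$$

We use $(x(0),w)$ as coordinates for $x$. They are standard normal under the law $\nu$ of an uncoupled trajectory. The output $y$ is Lipschitz and causal: $y_t$ depends only on $x(0),w_0,\dots,w_{t-1}$. With $A=J/j$ and $A_{ii}=0$, the dynamics reads $w_i=\sum_kA_{ik}y_k+\xi_i$.

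We write $\gamma_S$ for the centred Gaussian density with covariance $S$, and $\preceq$ for the positive semidefinite order. For matrices, $X\cdot Y=\operatorname{tr}XY^\top$ and $|X|^2=X\cdot X$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

### 2.1. Effective single-node problem

The mean field theory without observations is summarized by the $T\times T$ matrix $C$ satisfying

$$C=\mathbb E[yy^\top]\quad\text{for independent } x(0)\sim\mathcal N(0,1),\ \ w\sim\mathcal N(0,I+C).\tag{2.3}$$

By causality this determines the leading blocks of $C$ one after the other, so $C$ exists and is unique.

Given symmetric matrices $0\preceq q\prec I+C$ and $r\succeq0$, put $S=I+C-q$. Split $w=V+\xi$ into independent parts $V\sim\mathcal N(0,q)$ and $\xi\sim\mathcal N(0,S)$, and then draw $b\sim\mathcal N(ry,r)$. The fields $V$ and $b$ are regarded as known. They represent what the rest of the network reveals about the input and the output of the node. The posterior of $x$ given $(V,b)$ is the random measure

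$$\pi_{q,r}(dx)\propto e^{\mathcal H^{\rm eff}(x)}\nu(dx),\qquad e^{\mathcal H^{\rm eff}(x)}=\frac{\gamma_S(w-V)}{\gamma_I(w)}\exp\Big(b\cdot y-\tfrac12\,y\cdot ry\Big).\tag{2.4}$$

The single-node free energy and the mean field potential are

$$\psi(q,r)=\rho\,\mathbb E\,\mathcal H^{\rm eff}(x)+(1-\rho)\,\mathbb E\ln\!\int e^{\mathcal H^{\rm eff}}d\nu,\qquad\Phi(q,r)=\psi(q,r)-\tfrac12\,q\cdot r.\tag{2.5}$$

Let $\bar y$ and $\bar u$ be the means of $y$ and $u=S^{-1}(w-V)$ under $\pi_{q,r}$, and set

$$\mathcal M(q,r)=\Big(\rho C+(1-\rho)\,\mathbb E[\bar y\bar y^\top],\ \ \rho S^{-1}+(1-\rho)\,\mathbb E[\bar u\bar u^\top]\Big).\tag{2.6}$$

A *fixed point* is a solution of $(q,r)=\mathcal M(q,r)$. By Jensen's inequality every fixed point has $q\preceq C$ and $0\prec\rho S^{-1}\preceq r\preceq I$.

## 3. Thermodynamic limit

### 3.1. Interpolating dynamics

Let $\Theta$ be the set of $\theta=(s,Q,R)$ with

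$$0\le s\le1,\qquad 0\preceq Q\preceq(1-s)C+\tfrac12I,\qquad 0\preceq R\preceq3I .$$

Put $S=I+(1-s)C-Q\succeq\frac12I$ and consider

$$w_i=\sum_{k\ne i}A_{ik}y_k+V_i+\xi_i,\qquad A_{ik}\sim\mathcal N(0,s/N),\quad V_i\sim\mathcal N(0,Q),\quad\xi_i\sim\mathcal N(0,S).\tag{3.1}$$

Given the trajectories, draw independent $b_i\sim\mathcal N(Ry_i,R)$. The data now also include all $V_i$ and $b_i$.

Let $P^0$ be the reference law under which $A$, $V$ and the labels are as above, while $x_i\sim\nu$ and $b_i\sim\mathcal N(0,R)$, all independently. By causality the map $\xi\mapsto w$ has unit Jacobian. The model therefore has density

$$e^{\mathcal H}=\prod_i\frac{\gamma_S\big(w_i-V_i-\sum_kA_{ik}y_k\big)}{\gamma_I(w_i)}\exp\Big(b_i\cdot y_i-\tfrac12\,y_i\cdot Ry_i\Big)\tag{3.2}$$

with respect to $P^0$. Define $Z=\mathbb E^0[e^{\mathcal H}\,|\,\text{data}]$ and $F_N(\theta)=N^{-1}\mathbb E\ln Z$. At $\theta=(1,0,0)$ we have $Z=Z_N$, while $F_N(0,Q,R)=\psi(Q,R)$.

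Brackets $\langle\cdot\rangle$ denote posterior averages, and superscripts label independent posterior samples (replicas). By Bayes' rule, the data and one replica have the same joint law as the data and the true trajectories. Moment bounds for the latter therefore apply to posterior averages.

Below, $K$ denotes constants independent of $N$ and $\theta$. For fixed couplings the trajectories are Lipschitz functions of Gaussian variables, with constants polynomial in $\|A\|$. This justifies the differentiations under the integral sign.

**Lemma 1.** *Uniformly on $\Theta$:*

*(a) every moment of $x_1$ is bounded;*

*(b) $\hat C=N^{-1}\sum_iy_iy_i^\top$ tends to $C$ in every $L^p$, $p<\infty$;*

*(c) $\operatorname{Var}\ln Z\le KN$.*

The proof is in Appendix A.

Let $\pi_N^\theta$ be the posterior of node 1 when it is hidden. Revealing this node multiplies $Z$ by $(d\pi_N^\theta/d\nu)(x_1)$. Differentiating the product law of the labels gives

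$$\partial_\rho F_N=\mathbb E\,D(\pi^\theta_N\|\nu).\tag{3.3}$$

The right side cannot decrease when more nodes are revealed, by convexity of $D$. Hence $F_N$ is convex in $\rho$.

Finally, put $u_i=S^{-1}(w_i-V_i-\sum_kA_{ik}y_k)$. For the true trajectories these are independent $\mathcal N(0,S^{-1})$ vectors. The overlaps and their means are

$$\hat q=\frac1N\sum_iy_i^1y_i^{2\top},\qquad\hat r=\frac1N\sum_iu_i^1u_i^{2\top},\qquad q_N=\mathbb E\langle\hat q\rangle,\qquad r_N=\mathbb E\langle\hat r\rangle.$$

The means are continuous in $\theta$ and satisfy $0\preceq q_N\preceq KI$ and $0\preceq r_N\preceq2I$. At $s=0$ they equal $\mathcal M(Q,R)$.

### 3.2. Variation with the fields

**Lemma 2.** *We have $\nabla_QF_N=\frac12r_N$ and $\nabla_RF_N=\frac12q_N$. Both $q_N$ and $r_N$ are nondecreasing in $(Q,R)$ for the order $\preceq$. Moreover $\psi(Q,R)$ is strictly convex in $R$.*

*Proof.* We use the standard martingale calculation of nonlinear filtering. Regard $\Lambda=\ln Z$ as a function of the fields $(V_i,b_i)_i$. Its gradient is $m=(\langle u_i\rangle,\langle y_i\rangle)_i$. Its Hessian $\nabla^2\Lambda$ is the posterior covariance of $(u_i,y_i)_i$, minus $S^{-1}$ in each diagonal $u_iu_i$ block.

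Fix $M_1,M_2\succeq0$, and let $M$ be block diagonal with these two blocks at every node. Move the parameters along $(s,Q+\tau M_1,R+\tau M_2)$. Under $P^0$, let the fields evolve as a Brownian motion with covariance rate $M$.

Each factor of (3.2) is then a martingale in $\tau$, and so is $Z$. After tilting by the final value of $Z$, the data at each $\tau$ have the law of the model at the corresponding parameters. The formulas of Itô and Girsanov give

$$d\Lambda=m\cdot dB+\tfrac12\,m\cdot Mm\,d\tau,\qquad dm=\nabla^2\Lambda\,dB,\tag{3.4}$$

where $B$ is a Brownian motion of rate $M$ under the tilted law. Both stochastic integrals are square integrable by Lemma 1(a).

The first equation gives the gradients, since semidefinite matrices span the symmetric ones. The second gives

$$\frac{d}{d\tau}\,\mathbb E[mm^\top]=\mathbb E[\nabla^2\Lambda\,M\,\nabla^2\Lambda]\succeq0,\tag{3.5}$$

which proves monotonicity.

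By linearity, the identity in (3.5) extends to all symmetric directions. The second derivative of $\psi$ in $R$ along $M_2$ is thus $\frac12\mathbb E\operatorname{tr}(M_2\Sigma M_2\Sigma)$, where $\Sigma$ is the posterior covariance of $y$. For a hidden node the posterior has a positive density, and the range of $y$ contains an open box. So $\Sigma\succ0$, and the second derivative is positive for $M_2\ne0$. ∎

Write $\theta^\epsilon=(s,Q+\epsilon I,R+\epsilon I)$ and

$$\delta_N(\theta)=\mathbb E\big\langle|\hat q-q_N|+|\hat r-r_N|\big\rangle.$$

The next lemma adapts the overlap concentration results of [13, 17] to our two fields.

**Lemma 3.** *If $\theta$ and $\theta^{1/4}$ belong to $\Theta$, then $\int_0^{1/8}\delta_N(\theta^\epsilon)\,d\epsilon\le KN^{-1/6}$.*

*Proof.* The function $\mu(\epsilon)=\operatorname{tr}(q_N+r_N)(\theta^\epsilon)$ is bounded and nondecreasing. By (3.5), $\mu'=N^{-1}\mathbb E|\nabla^2\Lambda|^2$.

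For fixed data,

$$\big\langle|\hat r-\langle\hat r\rangle|^2\big\rangle=\frac1{N^2}\sum_{i,k}\Big[\langle u_i\cdot u_k\rangle^2-(\langle u_i\rangle\cdot\langle u_k\rangle)^2\Big]\le\frac K{N^2}\,|\operatorname{Cov}(u)|\,\langle|u|^2\rangle .$$

By Cauchy–Schwarz its expectation is at most $K\sqrt{(1+\mu')/N}$. The same holds for $\hat q$. These fluctuations contribute at most $KN^{-1/4}$ to the integral.

For the fluctuations with the data, run (3.4) from $\theta^\epsilon$ for a time $\kappa\le1/8$, with $0\preceq M_1,M_2\preceq I$. The martingale property and monotonicity give, for $\tau\le\kappa$,

$$N^{-1}\mathbb E|m_\tau-m_0|^2\le\omega(\epsilon):=\mu(\epsilon+\kappa)-\mu(\epsilon).$$

Hence

$$M_1\cdot\langle\hat r\rangle+M_2\cdot\langle\hat q\rangle=\frac{m_0\cdot Mm_0}N=\frac{2(\Lambda_\kappa-\Lambda_0)}{\kappa N}+O_{L^1}\big(\sqrt\omega+(\kappa N)^{-1/2}\big).$$

By Lemma 1(c), the first term on the right has standard deviation at most $K/(\kappa\sqrt N)$. Also $\int_0^{1/8}\omega\,d\epsilon\le K\kappa$. Take $\kappa=N^{-1/3}/8$ and let $(M_1,M_2)$ run through a finite spanning set. ∎

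### 3.3. Variation with the couplings

**Lemma 4.** *Uniformly on $\Theta$,*

$$\partial_sF_N=\tfrac12\,\mathbb E\langle\hat q\cdot\hat r\rangle+o(1)=\tfrac12\,q_N\cdot r_N+O(\delta_N^{1/3})+o(1).\tag{3.6}$$

*In particular the $F_N$ are uniformly bounded and Lipschitz.*

*Proof.* We have $NF_N=\mathbb E^0[Z\ln Z]$. Differentiating a $P^0$-expectation in $s$ inserts the operator $\mathcal L=\partial_s+\frac1{2N}\sum_{i\ne k}\partial^2_{A_{ik}}$, where $\partial_s$ acts on $S$. From (3.2),

$$\partial_{A_{ik}}Z=Z\langle u_i\cdot y_k\rangle,\qquad\mathcal LZ=Z\langle W\rangle,\qquad W=\frac12\sum_i(u_iu_i^\top-S^{-1})\cdot\Big(\hat C-C-\frac{y_iy_i^\top}N\Big).$$

Since $\mathbb E^0Z=1$ for all $s$, we have $\mathbb EW=0$. Therefore

$$\partial_sF_N=\frac1{2N^2}\sum_{i\ne k}\mathbb E\langle u_i\cdot y_k\rangle^2+\frac1N\,\mathbb E\big[W(\ln Z-\mathbb E\ln Z)\big].$$

The first term is $\frac12\mathbb E\langle\hat q\cdot\hat r\rangle+O(1/N)$.

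The second is handled as in [9]. Independence of the true $u_i$ gives $\|W\|_2\le K\sqrt N\|\hat C-C\|_4+K=o(\sqrt N)$, and Lemma 1(c) applies.

The last form of (3.6) follows from $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ applied to $X=\hat q-q_N$. ∎

For $0\preceq q\preceq C$ and $0\preceq Q,R\preceq\frac14I$, define

$$\Psi_q(Q,R)=\min_{0\preceq r\preceq3I}\Big[\psi(Q+q,r)-\tfrac12\,q\cdot(r-R)\Big].\tag{3.7}$$

**Proposition 5.** *Uniformly in such $q,Q,R$, we have $F_N(1,Q,R)\ge\Psi_q(Q,R)-o(1)$.*

*Proof.* Fix $\epsilon_0\in(0,1/8]$. A tilde denotes the average of a function over the points $\theta^\epsilon$, $0\le\epsilon\le\epsilon_0$.

By Lemma 2, the increments of $q_N$ and $r_N$ from a smaller to a larger $\epsilon$ are both positive semidefinite. Their inner product is thus nonnegative. Averaging over pairs of values of $\epsilon$ shows that the average of $q_N\cdot r_N$ is at least $\tilde q_N\cdot\tilde r_N$. With Lemmas 3 and 4 this gives

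$$\partial_s\tilde F_N\ge\tfrac12\,\tilde q_N\cdot\tilde r_N-o(1),\tag{3.8}$$

uniformly over *all* $\theta$ allowed in Lemma 3. We may therefore use it along a path that depends on $N$.

Take $\theta(\tau)=(1-\tau,\,Q+\tau q,\,R(\tau))$ for $0\le\tau\le1$, where

$$\dot R=\tilde r_N(\theta(\tau)),\qquad R(0)=R.$$

A solution exists by Peano's theorem. It stays in the allowed region because $0\preceq\tilde r_N\preceq2I$. Along it,

$$\frac d{d\tau}\tilde F_N=-\partial_s\tilde F_N+\tfrac12\,\tilde r_N\cdot q+\tfrac12\,\tilde q_N\cdot\tilde r_N\le\tfrac12\,q\cdot\dot R+o(1).$$

Integrating and removing the tildes, we obtain

$$F_N(1,Q,R)\ge\psi(Q+q,R(1))-\tfrac12\,q\cdot(R(1)-R)-K\epsilon_0-o(1).$$

Since $\epsilon_0$ is arbitrary, the claim follows. ∎

### 3.4. Variation with $N$

Put $n=N+1$. For $0\le\epsilon\le1/8$ define

$$\theta_N(\epsilon)=(N/n,\epsilon I,\epsilon I),\qquad a_N(\epsilon)=nF_n(1,\epsilon I,\epsilon I)-NF_N(1,\epsilon I,\epsilon I).$$

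Convergence in law of random measures refers to the weak topology.

**Proposition 6.** *We have $|a_N|\le K$. Suppose that along a subsequence $\epsilon_N\to\epsilon$, and that at the points $\theta_N(\epsilon_N)$ we have $\delta_N\to0$ and $(q_N,r_N)\to(q,r)$. Put $(q',r')=(q+\epsilon I,r+\epsilon I)$. Then $q\preceq C$ and, along this subsequence:*

*(a) $a_N(\epsilon_N)\to\psi(q',r')-\frac12q\cdot r$;*

*(b) in the $n$-node model at $(1,\epsilon_NI,\epsilon_NI)$, we have $(q_n,r_n)\to(q,r)=\mathcal M(q',r')$;*

*(c) in that model the posterior of a hidden node converges in law to $\pi_{q',r'}$.*

*Proof. Step 1: the likelihood ratio.* Steps 1 and 2 hold uniformly in $\epsilon\in[0,1/8]$. Call the additional node 0, and let $P$ be the law of the $n$-node model at $(1,\epsilon I,\epsilon I)$.

Under a second law $P'$, nodes $1,\dots,N$ follow the model $\theta_N(\epsilon)$. Independently of them we draw $A_{0k},A_{k0}\sim\mathcal N(0,1/n)$, the fields $V_0,b_0\sim\mathcal N(0,\epsilon I)$, the label of node 0, and $x_0\sim\nu$. Under both laws, "data" means the data of the $n$-node model.

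Write $S=(1-\epsilon)I$ and $S'=S+C/n$. For $i\ge1$ put $\xi_i=w_i-V_i-\sum_{k\ge1}A_{ik}y_k$ and $u_i=S'^{-1}\xi_i$. The cavity fields are

$$\alpha=\sum_{k\ge1}A_{0k}y_k,\qquad\beta=\sum_{i\ge1}A_{i0}u_i .$$

By (3.2),

$$L=\frac{dP}{dP'}=\frac{\gamma_S(w_0-V_0-\alpha)}{\gamma_I(w_0)}\,e^{b_0\cdot y_0-\epsilon|y_0|^2/2}\prod_{i\ge1}\frac{\gamma_S(\xi_i-A_{i0}y_0)}{\gamma_{S'}(\xi_i)}.\tag{3.9}$$

Let $\bar L=\mathbb E'[L\,|\,\text{data}]$. The partition functions $Z$ and $Z'$ of the $n$-node and $N$-node models satisfy $Z=Z'\bar L$.

Under $P$, the vectors $\zeta_i=\xi_i-A_{i0}y_0$ are independent $\mathcal N(0,S)$ noises, independent of $A$. The logarithm of the product in (3.9) is bounded in modulus by

$$K(1+|y_0|^2)\Big(1+\Big|\sum_iA_{i0}\zeta_i\Big|+\sum_iA_{i0}^2+\frac1n\sum_i|\zeta_i|^2\Big).$$

With Lemma 1(a) this gives $\mathbb E(\ln L)^2\le K$. Now $v(\ln^+v)^2$ is convex, and $v\ln^2v$ is bounded on $[0,1]$. Jensen's inequality therefore yields

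$$\mathbb E(\ln\bar L)^2\le K.\tag{3.10}$$

*Step 2: the effect on the old data.* Node 0 changes the law of the old data, and $\ln Z'$ can fluctuate on the scale $\sqrt N$. We show that nevertheless $X=\ln Z'-\mathbb E'\ln Z'$ satisfies $\mathbb EX\to0$. By Lemmas 1 and 4 and (3.10),

$$\|X\|_{L^2(P')}\le K\sqrt N,\qquad\|X\|_{L^2(P)}\le KN.$$

Integrate (3.9) over the new couplings, $V_0$ and $b_0$. Under $P$, the old system together with $x_0$ then has density

$$\Gamma=\prod_{i\ge1}\frac{\gamma_{S+y_0y_0^\top/n}(\xi_i)}{\gamma_{S'}(\xi_i)}$$

with respect to a law $P''$. Under $P''$ the old system is distributed as under $P'$. Given it, $x_0(0)$ is standard normal and, independently, $w_0\sim\mathcal N(0,I+N\hat C/n)$.

Put $Y=y_0y_0^\top-C$ and $U=\frac1{2n}\sum_{i\ge1}(u_iu_i^\top-S'^{-1})$. Under both $P$ and $P''$, all moments of $y_0$ and $\sqrt N\,U$ are bounded. So the event

$$\{|U|\le N^{-2/5},\ |y_0|\le N^{1/20}\}$$

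fails with probability smaller than any power of $1/N$. On this event, expanding the determinant and the inverse of $S'+Y/n$ gives $\ln\Gamma=Y\cdot U+O(|Y|^2/N)$. Hence $\Gamma=1+Y\cdot U+O(N^{-3/5})$.

As $\mathbb E''X=0$, it follows that

$$\mathbb EX=\mathbb E''[X\,U\cdot\bar Y]+o(1),\qquad\bar Y=\mathbb E''[Y\,|\,\text{old system}].$$

By (2.3) and Lemma 1(b), $\|\bar Y\|_4\to0$. Since $\|X\|_2\|U\|_4\le K$ under $P''$, we get $\mathbb EX\to0$. Consequently

$$a_N(\epsilon)=\mathbb E\ln\bar L-N\int_{N/n}^1\partial_sF_N(s,\epsilon I,\epsilon I)\,ds+o(1).\tag{3.11}$$

In particular $|a_N|\le K$.

*Step 3: the cavity fields.* We now pass to the given subsequence and take replicas under $P'$. Given the old data and old replicas, the families $(\alpha^l)_l$ and $(\beta^l)_l$ are centred Gaussian. They are independent of each other because $A_{0k}$ and $A_{k0}$ are independent.

Their covariances are the overlaps multiplied by $N/n$. These converge in probability to $C$ and $S^{-1}$ for equal replica indices, and to $q$ and $r$ for distinct ones. Thus $q\preceq C$ and $r\preceq S^{-1}$, and for finitely many replicas

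$$(\alpha^l,\beta^l)_l\ \Rightarrow\ (\bar\alpha+\tilde\alpha^l,\ \bar\beta+\tilde\beta^l)_l .$$

The vectors $\bar\alpha,\tilde\alpha^l,\bar\beta,\tilde\beta^l$ are independent centred Gaussians with covariances $q$, $C-q$, $r$ and $S^{-1}-r$ respectively.

Under $P'$ we have $\sum_iA_{i0}^2\to1$ and $\prod_i\gamma_S(\xi_i)/\gamma_{S'}(\xi_i)\to1$ in probability. So $L$ converges in law, jointly over replicas, to

$$L_\infty=\frac{\gamma_S(w_0-V_0-\alpha)}{\gamma_I(w_0)}\exp\Big((b_0+\beta)\cdot y_0-\tfrac12\,y_0\cdot(\epsilon I+S^{-1})y_0\Big).$$

This has mean 1, so the $L$ are uniformly integrable.

For bounded continuous $g$, the variable $\mathbb E'[L\,g(x_0)\,|\,\text{data}]$ is therefore approximated in $L^1$ by an average over finitely many replicas, uniformly in $N$. It follows that it converges in law, jointly with the variables above and for any finite set of $g$, to

$$\mathbb E\big[L_\infty\,g(x_0)\,\big|\,\bar\alpha,\bar\beta,V_0,b_0,\text{ the label, and }x_0\text{ if observed}\big].$$

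Averaging $L_\infty$ over $\tilde\alpha$ and $\tilde\beta$ gives exactly the weight (2.4) at $(q',r')$, with $V=V_0+\bar\alpha$ and $b=b_0+\bar\beta$.

The law of the data and two replicas under $P$ has density $L^1L^2/\bar L$ with respect to the same law under $P'$. The limit of this density again has mean 1, so the convergence carries over to the tilted laws. This proves (c). With (3.10) it also gives

$$\mathbb E\ln\bar L\to\psi(q',r').\tag{3.12}$$

By exchangeability, $q_n=\mathbb E\langle y_0^1y_0^{2\top}\rangle$ and $r_n=\mathbb E\langle u_0^1u_0^{2\top}\rangle$, where $u_0=\nabla_{V_0}\ln L$. In the limit the posterior mean of $u_0$ is the $V$-gradient of the single-node log-partition function, which is the posterior mean of the variable $u$ of section 2.1. All moments being bounded, $(q_n,r_n)\to\mathcal M(q',r')$.

*Step 4: stability of the overlaps.* For any event $\mathcal A$ involving the data and two replicas, and any $c>1$, the density $L^1L^2/\bar L$ gives

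$$P(\mathcal A)\le c^3P'(\mathcal A)+2P(L>c)+1/c.\tag{3.13}$$

Under $P'$, the overlaps of the $n$-node model differ from the old ones by $o(1)$ in probability, so they tend to $(q,r)$. By (3.13) and uniform integrability they do so under $P$ as well. This proves (b).

The same argument compares the $N$-node models at $s=N/n$ and at any $s\in[N/n,1]$. They differ by a relative change $O(1/N)$ in the covariances of $O(N^2)$ independent Gaussian variables or vectors. Their likelihood ratio is therefore bounded in $L^2$, and $\mathbb E\langle\hat q\cdot\hat r\rangle\to q\cdot r$ uniformly in these $s$. Lemma 4, (3.11) and (3.12) now give (a). ∎

## 4. Results

### 4.1. Data likelihood

**Theorem 1.** *For the discrete-time model of section 2, with independent Gaussian couplings and Lipschitz $\phi$, $N^{-1}\ln Z_N$ converges in $L^2$ to*

$$f(\rho)=\max_{0\preceq q\preceq C}\ \inf_{r\succeq0}\ \Phi(q,r)=\max_{(q,r)=\mathcal M(q,r)}\Phi(q,r).\tag{4.1}$$

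*Proof.* By Lemma 1(c) it suffices to treat $F_N(1,0,0)$.

Fix $\epsilon_0\in(0,1/8]$ and let $\tilde a_N$ be the average of $a_N$ over $[0,\epsilon_0]$. Summing the increments gives

$$\limsup F_N(1,0,0)\le\limsup\tilde a_N+K\epsilon_0 .$$

By Lemma 3, the set of $\epsilon\le\epsilon_0$ with $\delta_N(\theta_N(\epsilon))>N^{-1/12}$ has vanishing measure. As $a_N$ is bounded, we can choose $\epsilon_N\le\epsilon_0$ outside this set with $a_N(\epsilon_N)\ge\tilde a_N-o(1)$.

Pass to a subsequence that attains $\limsup\tilde a_N$ and along which $\epsilon_N$, $q_N$ and $r_N$ converge. Apply Proposition 6, and then let $\epsilon_0\to0$. By compactness and continuity we obtain a fixed point $(q,r)$ with

$$\limsup F_N(1,0,0)\le\Phi(q,r).$$

At any fixed point, the convex function $\Phi(q,\cdot)$ has zero gradient at $r$, by Lemma 2. So $\Phi(q,r)=\inf_{r'\succeq0}\Phi(q,r')$. On the other hand, Proposition 5 gives

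$$\liminf F_N(1,0,0)\ge\sup_{0\preceq q\preceq C}\ \inf_{r'\succeq0}\Phi(q,r').$$

Together these statements prove (4.1). ∎

### 4.2. Posterior statistics

We call a fixed point *optimal* if it attains the maximum in (4.1). Proposition 6 describes the posterior only in the presence of auxiliary fields, which we still have to remove. To do so we use the observed nodes themselves as a perturbation, an idea that goes back to [18].

**Theorem 2.** *Under the assumptions of Theorem 1, the optimal fixed point $(q,r)$ is unique if and only if $f$ is differentiable at $\rho$. This holds for all but countably many $\rho\in(0,1)$. In that case $\pi_N$ converges in law to $\pi_{q,r}$, and for all $0\le t,t'\le T$*

$$\mathbb E\operatorname{Cov}_{\pi_N}\big(x(t),x(t')\big)\ \longrightarrow\ \mathbb E\operatorname{Cov}_{\pi_{q,r}}\big(x(t),x(t')\big).\tag{4.2}$$

For $t=t'$, the left side of (4.2) is the smallest mean square error with which a hidden state can be inferred.

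*Proof.* The function $f$ is convex by (3.3), so it is differentiable outside a countable set. Put

$$\mathcal I(q,r)=\partial_\rho\psi(q,r)=\mathbb E\,D(\pi_{q,r}\|\nu).$$

Suppose that $f$ is differentiable at $\rho$, and let $(q,r)$ be any optimal fixed point. Then $\Psi_q(0,0)=f(\rho)$. By strict convexity, $r$ is the only minimizer in (3.7) at $Q=R=0$.

By the envelope theorem, the derivatives of $\Psi_q$ in $\rho$, $Q$ and $R$ at this point are $\mathcal I(q,r)$, $r/2$ and $q/2$, the last two in semidefinite directions. Proposition 5 gives $f\ge\Psi_q(0,0)$ at every value of $\rho$. Hence

$$f'(\rho)=\mathcal I(q,r).\tag{4.3}$$

Let $\kappa_N\to0$ so slowly that $N^{-1/6}$, the error in Proposition 5 for $n$ nodes, and $|F_n(1,0,0)-f(\rho)|$ are all $o(\kappa_N)$. By Lemma 3 there are $\epsilon_N\in[\kappa_N,2\kappa_N]$ with $\delta_N(\theta_N(\epsilon_N))\to0$. Let $\pi_n^+$ be the posterior of a hidden node at $(1,\epsilon_NI,\epsilon_NI)$.

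By Proposition 6, every subsequence has a further subsequence along which $(q_n,r_n)$, evaluated at these parameters, tends to a fixed point $(q^+,r^+)$, and $\pi_n^+\Rightarrow\pi_{q^+,r^+}$. We show that $(q^+,r^+)=(q,r)$.

For $0\preceq M_1,M_2\preceq I$, Lemma 2 and Proposition 5 give

$$\begin{aligned}\tfrac12(M_1\cdot r_n+M_2\cdot q_n)&\ge\frac{F_n(1,\kappa_NM_1,\kappa_NM_2)-F_n(1,0,0)}{\kappa_N}\\&\ge\tfrac12(M_1\cdot r+M_2\cdot q)-o(1).\end{aligned}$$

Thus $q^+\succeq q$ and $r^+\succeq r$. The single-node problem at $(q^+,r^+)$ is then obtained from the one at $(q,r)$ by revealing further Gaussian fields. In this coupling,

$$\mathcal I(q^+,r^+)-\mathcal I(q,r)=\mathbb E\,D(\pi_{q^+,r^+}\|\pi_{q,r}).\tag{4.4}$$

Both $F_n(1,\epsilon_NI,\epsilon_NI)$ and $F_n(1,0,0)$ are convex in $\rho$ and converge to $f$. Their derivatives therefore converge to $f'(\rho)$:

$$\mathbb E\,D(\pi_n^+\|\nu)\to f'(\rho),\qquad\mathbb E\,D(\pi_n\|\nu)\to f'(\rho).\tag{4.5}$$

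Lower semicontinuity of $D$ gives $\mathcal I(q^+,r^+)\le f'(\rho)$. By (4.3) and (4.4), the two single-node posteriors coincide almost surely. The first component of (2.6) now gives $q^+=q$, and strict convexity of $\Phi(q,\cdot)$ gives $r^+=r$.

Since $(q,r)$ was an arbitrary optimal fixed point, it is unique, and $\pi^+_n\Rightarrow\pi_{q,r}$ along the whole sequence.

At $s=1$ the fields only add information about the original dynamics. The difference of the two quantities in (4.5) is therefore $\mathbb E\,D(\pi_n^+\|\pi_n)$. It tends to zero, so $\pi_n\Rightarrow\pi_{q,r}$ by Pinsker's inequality. Lemma 1(a) then gives (4.2).

Conversely, suppose that the optimal fixed point at $\rho$ is unique. By compactness and continuity, optimal fixed points at $\rho'$ tend to it as $\rho'\to\rho$. By (4.3), $f'$ has the same limit from both sides, so $f$ is differentiable at $\rho$. ∎

### 4.3. Comparison with the Extended Plefka Expansion

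The exact action (2.4) has the same four ingredients as the effective action of [1] at $\eta=0$. Up to scale factors, $V$ plays the role of the drift $l^{\rm eff}$, and $C-q$ that of the coloured noise $\hat B^{\rm eff}$. The fields $b$ and $-r$ correspond to $\psi^{\rm eff}$ and $\hat C^{\rm eff}$, which carry the constraints from the observations.

The difference is that $b$ and $r$ couple to $\phi(x)$, whereas the Plefka fields couple to $x$. The next result shows that no choice of the latter can compensate for this. Let $d(\pi)$ be the Lévy–Prokhorov distance from $\pi$ to the closed set of all Gaussian laws, degenerate ones included.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that the optimal fixed point is unique. Then $\lim\mathbb E\,d(\pi_N)$ exists, and it vanishes if and only if $\phi$ is affine.*

*Proof.* Since $d$ is bounded and continuous, Theorem 2 shows that the limit is $\mathbb E\,d(\pi_{q,r})$. The measure (2.4) is Gaussian exactly when $b\cdot y-\frac12y\cdot ry$ is a polynomial in $x$ of degree at most two. For affine $\phi$ this always holds.

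In general, the vectors $b$ with this property form an affine subspace of $\mathbb R^T$, possibly empty. If it is the whole space, taking differences shows that $\phi$ is a polynomial. Being Lipschitz, $\phi$ is then affine.

Otherwise the subspace has Lebesgue measure zero. As $r\succ0$, the field $b$ has a density, so $d(\pi_{q,r})>0$ almost surely. ∎

### 4.4. Variation with $j$ and $\rho$

For sufficiently small $j$ there are no exceptional values of $\rho$. Indeed, in the single-node problem the $uu$, $uy$ and $yy$ blocks of $\nabla^2\Lambda$ are $O(1)$, $O(j)$ and $O(j^2)$ in $L^2$. By (3.5), $\mathcal M$ has Lipschitz constant $O(j^2)$ on $\{0\preceq q\preceq C,\ 0\preceq r\preceq I\}$ in the norm $|q|/j^2+|r|$. The fixed point is then unique.

At strong coupling exceptional values can occur. This happens already for $T=1$, where one recovers the static transition found by Tanaka [19]. Put $a^2=j^2\Delta/\sigma^2$ and $g=a^2r$. Let $e(g)$ be $g$ times the minimum mean square error for estimating $\phi(x(0))$ in Gaussian noise at signal-to-noise ratio $g$. The fixed point equations reduce to

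$$\rho=\frac{g/a^2+e(g)}{1+e(g)}.\tag{4.6}$$

If no $\rho$ were exceptional, the optimal $g$ would vary continuously from $0$ to $a^2$ as $\rho$ runs from $0$ to $1$. The right side of (4.6) would then be increasing on $(0,a^2)$.

For a binary signal, however, $e(g)$ is positive and tends to zero as $g\to\infty$. So for $\phi(x)=\tanh(kx)$ with $k$ large, there are $g_1<g_2$ with $e(g_1)>e(g_2)$. For large $a$ the right side of (4.6) is then not increasing, and an exceptional $\rho$ must exist.

## 5. Conclusion

We have determined the large network limit of hidden state inference for discretized nonlinear Langevin dynamics with independent Gaussian couplings. The likelihood is given by (4.1) at every coupling strength. Outside a countable set of observed fractions, the maximizer also gives the posterior of a hidden trajectory and the inference error. These results provide an exact baseline for nonlinear approximations, a role that the Kalman smoother plays for linear ones in [1].

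The single-node structure assumed by the Extended Plefka Expansion survives in this setting, but its Gaussian form does not. Observations inform us about a node through its output $\phi(x)$, and this tilts the trajectory in a non-Gaussian way. This suggests fixing the moments of $\phi(x)$, rather than those of $x$, in the expansion. We have not quantified the error that the Gaussian form causes in the predicted means and variances.

Several questions remain open. We have not treated the limits $\Delta\to0$ and $T\to\infty$. For $\eta\ne0$ the two cavity fields become correlated, and a mixed overlap appears that our lower bound does not control. Finally, when there are several fixed points, it would be interesting to know whether an efficient algorithm can reach the optimal one.

## Appendix A. Estimates on the dynamics

Here we prove Lemma 1.

*Parts (a) and (b).* Integrate (3.2) over $b$, $V$ and the independent rows of $A$. Given the initial values, the $w_i$ have joint Lebesgue density $\prod_i\gamma_{\Sigma_i}(w_i)$, where

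$$\Sigma_i=I+(1-s)C+\frac sN\sum_{k\ne i}y_ky_k^\top .$$

Factor each $\gamma_{\Sigma_i}$ into successive conditional densities. The factor for $w_{i,t}$ involves only the block of $\Sigma_i$ with indices at most $t$, and this block is determined by the past. Hence

$$w_{i,t}=c_{i,t}\cdot w_{i,<t}+\sqrt{v_{i,t}}\;z_{i,t},$$

with independent standard normal $z_{i,t}$. Here $c_{i,t}$ and $v_{i,t}$ are the regression coefficients and residual variance computed from that block.

Since $\Sigma_i\succeq I$, both are bounded by $K(1+N^{-1}\sum_k|y_{k,\le t}|^2)$. Induction on $t$ with Hölder's inequality gives (a).

Now build independent trajectories $\bar w_i$ from the same initial values and the same $z_{i,t}$, using the coefficients of $I+C$. Suppose that $\mathbb E|w_{1,<t}-\bar w_{1,<t}|^2\to0$. By the Lipschitz property, the law of large numbers and (2.3), the block of $\hat C$ with indices at most $t$ tends to that of $C$.

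The coefficients at time $t$ then converge, and by (a) the supposition holds at $t+1$. This proves (b) in probability, and (a) upgrades it to every $L^p$. The argument applies along any sequence of parameters, which gives uniformity.

*Part (c).* First fix the labels, and write $\ln Z$ as a function of the standard normal variables that generate $A$, $V$, $\xi$, $x(0)$ and the noise in $b$. By iterating (3.1), the map from these variables to the true $(x,b)$ has derivative of norm at most

$$K(1+\|A\|)^T\big(1+|y|/\sqrt N\big).$$

The derivatives of $\ln Z$ in $A_{ik}$, $V_i$ and $b_i$ are $\langle u_i\cdot y_k\rangle$, $\langle u_i\rangle$ and $\langle y_i\rangle$. The first acquires a factor $\sqrt{s/N}$ in the standard variables. The gradient in the trajectory of an observed node $k$ has norm at most

$$K\Big\langle|w_k|+|u_k|+|b_k|+|y_k|+\Big|\sum_iA_{ik}u_i\Big|\Big\rangle .$$

All moments of the operator norm $\|A\|$ are bounded. By (a) and Hölder's inequality, the full gradient has mean square at most $KN$. The Gaussian Poincaré inequality bounds the variance given the labels by $KN$.

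It remains to control the labels. As in (3.3), revealing node 1 increases the conditional mean of $\ln Z$ by the mean relative entropy of its posterior with respect to $\nu$. This quantity can only grow if all other nodes are revealed first. By Jensen's inequality it is therefore at most

$$\mathbb E\big[\mathcal H(x_1,x_2,\dots,x_N)-\mathcal H(x_1',x_2,\dots,x_N)\big],$$

where $x_1'\sim\nu$ is independent of everything else.

The factor of node 1 in (3.2) contributes at most $K$ to this expectation, by (a). The other factors contribute at most

$$K\,\mathbb E\Big[\big(1+|y_1-y_1'|^2\big)\Big(\Big|\sum_iA_{i1}\xi_i\Big|+\sum_iA_{i1}^2\Big)\Big]\le K.$$

Changing one label thus changes the conditional mean by at most $K$. The Efron–Stein inequality bounds its variance by $KN$, which proves (c). ∎

## References

[1] B Bravi and P Sollich, Inference for dynamics of continuous variables: the Extended Plefka Expansion with hidden nodes, arXiv:1603.05538.

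[2] B Bravi, P Sollich and M Opper, Extended Plefka expansion for stochastic dynamics, *J. Phys. A* **49** (2016) 194003.

[3] B Bravi, M Opper and P Sollich, Inferring hidden states in Langevin dynamics on large networks: average case performance, arXiv:1607.01622.

[4] B Bravi and P Sollich, Critical scaling in hidden state inference for linear Langevin dynamics, arXiv:1612.01976.

[5] H Sompolinsky, A Crisanti and H-J Sommers, Chaos in random neural networks, *Phys. Rev. Lett.* **61** (1988) 259.

[6] O Moynot and M Samuelides, Large deviations and mean-field theory for asymmetric random recurrent neural networks, *Probab. Theory Relat. Fields* **123** (2002) 41.

[7] B Dunn and Y Roudi, Learning and inference in a nonequilibrium Ising model with hidden nodes, arXiv:1301.7275.

[8] L Bachschmid-Romano and M Opper, Inferring hidden states in a random kinetic Ising model: replica analysis, *J. Stat. Mech.* (2014) P06013.

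[9] J Barbier, F Krzakala, N Macris, L Miolane and L Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl Acad. Sci. USA* **116** (2019) 5451.

[10] M Gabrié *et al*, Entropy and mutual information in models of deep neural networks, *Advances in Neural Information Processing Systems* **31** (2018).

[11] H-B Chen and J Xia, Free energy of multi-layer generalized linear models, *Commun. Math. Phys.* (2023).

[12] J Barbier and N Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, *Probab. Theory Relat. Fields* **174** (2019) 1133.

[13] G Reeves, Information-theoretic limits for the matrix tensor product, *IEEE J. Sel. Areas Inf. Theory* **1** (2020) 777.

[14] M Aizenman, R Sims and S L Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, *Phys. Rev. B* **68** (2003) 214403.

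[15] M Lelarge and L Miolane, Fundamental limits of symmetric low-rank matrix estimation, *Probab. Theory Relat. Fields* **173** (2019) 859.

[16] H-B Chen and J-C Mourrat, On the free energy of vector spin glasses with non-convex interactions, arXiv:2311.08980.

[17] J Barbier, Overlap matrix concentration in optimal Bayesian inference, *Inf. Inference* **10** (2021) 597.

[18] A Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* **19** (2008) 385.

[19] T Tanaka, A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors, *IEEE Trans. Inf. Theory* **48** (2002) 2888.
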